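# Residual Bootstrap Model Selection With Competing Models of Unrestricted Complexity

Claude

*Autonomous unpublished manuscript*

Shao (1996) proved that bootstrapping residuals inflated by $\sqrt{n/m}$ gives consistent model selection in nonlinear regression when $m\to\infty$ and $m/n\to0$. His candidates are finitely many smooth parametric models, and each correct one needs a consistent estimator and a nonsingular information matrix. We modify his criterion, leaving it unchanged in linear models, and prove consistency over the same range of $m$ with no smoothness, identifiability, or entropy condition on the competing models. We require a local entropy bound for the smallest correct model alone, and conditions that separate it from its competitors. The errors are independent with uniformly integrable squares. They may be heteroscedastic if wild residuals are used, whereas resampled residuals need identically distributed errors and a small-leverage condition. The number of models is bounded, except that sub-Gaussian errors and wild residuals permit nested sequences of any length. The unmodified criterion can be inconsistent in this generality, but under a further condition on the incorrect models it is consistent when the correct models are cones. Bootstrapping pairs is not covered.

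KEY WORDS: Bootstrap sample size; Loss of identifiability; Nonlinear regression; Offset complexity; Wild bootstrap.

## 1. INTRODUCTION

Suppose that several models are proposed for the mean of a response and that we want the smallest one containing the true mean. In nonlinear regression, a model that is too large is seldom regular. A superfluous exponential term, hidden unit, threshold, or frequency brings parameters that are not identified, and a competitor may also be nonparametric. How much such a model overfits is not determined by its number of parameters.

Several consistent selection methods are available, each with conditions on the competitors. Shao (1996, thm. 1) used a bootstrap with nominal sample size $m$, where $m\to\infty$ and $m/n\to0$. He assumed that all models are twice continuously differentiable and that every correct model has a consistent least squares estimator and a nonsingular information matrix. Robust versions (Müller and Welsh 2005; Huang, Muller, and Tarr 2026) treat linear models of full rank. Penalized criteria tolerate loss of identifiability (Rynkiewicz 2012; Gassiat and van Handel 2013; Mendes 2026), but their theory rests on Donsker properties or entropy bounds for the oversized models. Cross-validation can compare general procedures (Yang 2007), provided that their exact convergence rates obey certain conditions and one is assumed asymptotically better than the other. Split likelihood ratio tests control overfitting without regularity conditions (Wasserman, Ramdas, and Balakrishnan 2020), but need a likelihood and a prescribed order of testing.

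This article shows that the residual bootstrap needs no bound on the complexity of the competitors. Our main result, Theorem 2, goes beyond the residual part of Shao's theorem in three ways:

1. Apart from being separated from the optimal model, the competing models are arbitrary closed sets of mean vectors. They may be singular, nonconvex, or able to interpolate the data.
2. The optimal model need not be differentiable or identifiable. A local entropy bound suffices.
3. With wild residuals, the errors may be heteroscedastic. If they are also sub-Gaussian, then a nested sequence of models may have any length.

The selection criterion must be changed to achieve this. Our penalty is the mean reduction in the bootstrap sum of squares obtained by refitting. Without inflation, penalties of this kind are among the bootstrap versions of the AIC studied by Shibata (1997). The penalty is also an offset complexity in the sense of Liang, Rakhlin, and Sridharan (2015). Koltchinskii (2006) and Arlot (2009) used data-dependent complexities to prove oracle inequalities. Wainwright (2025) refitted on rescaled wild residuals to bound the prediction error of firmly nonexpansive methods, such as convex least squares. These works address risk and its estimation. Identifying the smallest correct model requires finer control, because two penalties may differ only by a factor close to 1.

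Section 2 describes the procedures and explains why the change is needed. Section 3 states the results, and the Appendix contains the proofs.

## 2. MODELS AND PROCEDURES

Let $y=\mu+\varepsilon\in\mathbb R^n$, where $\mu$ is nonrandom and the $\varepsilon_i$ are independent with mean 0. Random explanatory variables are handled by conditioning. All objects may depend on $n$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 The Optimal Model

Let $\mathcal A$ be a finite index set. Model $\alpha\in\mathcal A$ is a nonempty, nonrandom, closed set $M_\alpha\subset\mathbb R^n$. For a regression function $f_\alpha(x,\theta)$, it is the closure of the set of vectors $(f_\alpha(x_1,\theta),\ldots,f_\alpha(x_n,\theta))'$. The least squares fit $\hat\mu_\alpha$ is any measurably chosen point of $M_\alpha$ nearest to $y$.

Put $\Delta_\alpha=\operatorname{dist}^2(\mu,M_\alpha)$, and call $\alpha$ *correct* if $\Delta_\alpha=0$. A correct model $\alpha_0$ is *optimal* if it is contained in every correct model. A procedure is *consistent* if it selects $\alpha_0$ with probability tending to 1.

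### 2.2 Bootstrap Procedures

Let $\tilde\mu$ be a pilot estimate of $\mu$, and let $r_1,\ldots,r_n$ be the values $y_i-\tilde\mu_i$ centered at their average. Write $\hat\sigma^2=n^{-1}\sum r_i^2$. We generate $e^*\in\mathbb R^n$ in one of two ways:

1. *Resampled residuals.* The $e_i^*$ are iid from the empirical distribution of the $r_i$.
2. *Wild residuals* (a variant of Wu 1986). Here $e_i^*=\rho_i\xi_i$, where $\rho_i^2=(r_i^2+\hat\sigma^2)/2$ and the $\xi_i$ are iid standard normal.

Set
$$s=\sqrt{n/m},\qquad y_\alpha^*=\hat\mu_\alpha+se^*,$$
and let $\mu_\alpha^*$ be a least squares fit of model $\alpha$ to $y^*_\alpha$. Shao's criterion, multiplied by $n$, is
$$\hat\Gamma(\alpha)=E_*\|y-\mu^*_\alpha\|^2. \tag{1}$$
Shao used a linearized refit and interpreted $E_*$ as an asymptotic expectation. We use the exact refit, since derivatives may not exist, and $E_*$ is the actual expectation given the data. His degrees-of-freedom factor is absorbed into $m$.

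### 2.3 Two Sources of Inconsistency

A penalty based on counting parameters can fail. Add the term $a\sin(bz)$ to a correct linear model, with $a$ and $b$ unrestricted. If $z_1,\ldots,z_n$ are linearly independent over the rationals, then by Kronecker's theorem the enlarged model is all of $\mathbb R^n$. Its residual sum of squares is 0, so adding a penalty of order $o(n)$ does not reject it.

Criterion (1) can fail for a different reason. A large model may absorb much of the bootstrap noise while its fit moves very little.

**Proposition 1.** Let $\mu=\tilde\mu=0$, let the errors be standard normal, and use resampled residuals with $m\to\infty$ and $m/n\to0$. For orthonormal vectors $u_1,u_2$ whose coordinates tend uniformly to 0, let
$$M_1=\operatorname{span}(u_1),\qquad M_2=\operatorname{span}(u_1,u_2)\cup\{f:\|f\|\le s^{3/2}/\sqrt n\}.$$
Then $P\{\hat\Gamma(2)<\hat\Gamma(1)\}\to1$, although model 1 is optimal.

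### 2.4 A Modified Criterion

We select a minimizer $\tilde\alpha$ of
$$\tilde\Gamma(\alpha)=\|y-\hat\mu_\alpha\|^2+E_*\left[\|y^*_\alpha-\hat\mu_\alpha\|^2-\|y^*_\alpha-\mu^*_\alpha\|^2\right]. \tag{2}$$
This uses the same refits as (1). If $M_\alpha$ is a linear space with projection matrix $P_\alpha$, then both criteria equal $\|y-\hat\mu_\alpha\|^2+s^2E_*\|P_\alpha e^*\|^2$.

For a set $H\subset\mathbb R^n$ containing 0, define
$$G_H(e)=\sup_{h\in H}\{2e'h-\|h\|^2\}.$$
The penalty in (2) is $\Pi_\alpha(\hat\mu_\alpha)$, where $\Pi_\alpha(f)=E_*G_{M_\alpha-f}(se^*)$. For every such $H$, the function $G_H$ is convex and $0\le G_H(e)\le\|e\|^2$. Hence
$$G_H(te)\le tG_H(e),\qquad 0\le t\le1. \tag{3}$$
A correct model overfits by exactly $\|\varepsilon\|^2-\|y-\hat\mu_\alpha\|^2=G_{M_\alpha-\mu}(\varepsilon)$. By (3), inflating the noise by $s$ multiplies this quantity by at least $s$. This fact takes the place of entropy bounds on the competitors.

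## 3. GENERAL RESULTS

We consider two settings.

*Setting I.* The number of models is bounded. Either wild residuals are used, or the errors are iid and resampled residuals are used.

*Setting II.* The models form a bounded number of chains, each totally ordered by inclusion and of any finite length. Wild residuals are used, and $P(|\varepsilon_i|>x)\le2\exp(-x^2/c_0^2)$ for a constant $c_0$ and all $i$, $n$, and $x>0$.

### 3.1 Arbitrary Models

The first condition concerns only the errors and the pilot.

C1. The $\varepsilon_i^2$ are uniformly integrable, $\max_i|\tilde\mu_i-\mu_i|=O_p(1)$, and $\hat\kappa=n^{-1}\sum|r_i|$ is bounded away from 0 in probability.

The pilot need not be consistent. If the $\mu_i$ are bounded and $\liminf n^{-1}\sum E|\varepsilon_i|>0$, then even $\tilde\mu=0$ is allowed.

For a correct model, define $\psi_\alpha(a)=E_*G_{M_\alpha-\mu}(ae^*)$ for $a\ge0$.

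**Theorem 1.** Assume C1, Setting I or II, and $m/n\to0$. For every $c>1$ there is a sequence $Z_n=O_p(1)$, not depending on $\alpha$, such that
$$\psi_\alpha(s/c)-Z_n\le\tilde\Gamma(\alpha)-\|\varepsilon\|^2\le\psi_\alpha(cs)+Z_n\quad\text{for all correct }\alpha, \tag{4}$$
$$\tilde\Gamma(\alpha)-\|\varepsilon\|^2\ge\Delta_\alpha/c-Z_n\quad\text{for all }\alpha. \tag{5}$$

Theorem 1 puts no condition on the shape or size of any model. It shows that a correct model $\alpha_0$ is selected with probability tending to 1 if, for some $c>1$, both
$$\min_{\alpha\ne\alpha_0\text{ correct}}\psi_\alpha(s/c)-\psi_{\alpha_0}(cs)\qquad\text{and}\qquad\min_{\alpha\text{ incorrect}}\Delta_\alpha/c-\psi_{\alpha_0}(cs)$$
tend to $\infty$ in probability. Conversely, if $\psi_{\alpha_0}(s/c)-\psi_\alpha(cs)\to\infty$ in probability for some correct $\alpha$ and some $c>1$, then $P(\tilde\alpha=\alpha_0)\to0$.

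### 3.2 Consistency

Suppose that an optimal model $\alpha_0$ exists. The remaining conditions are nonrandom.

C2. There are a constant $C_0$ and numbers $l_i\ge0$ with $\sum l_i^2\le C_0$ for which the following hold. Every $h\in M_{\alpha_0}-\mu$ satisfies $|h_i|\le l_i\|h\|$ for all $i$. For all $R>0$ and $0<t\le1$, the set $\{h\in M_{\alpha_0}-\mu:\|h\|\le R\}$ can be split into at most $\exp(C_0/t)$ cells, in each of which the $i$th coordinate varies by at most $tRl_i$ for all $i$. For resampled residuals, also $\max_il_i\to0$.

C3. There is a constant $K$ such that every correct model other than $\alpha_0$ contains a point $g$ with
$$\|g-\mu\|\le Ks,\qquad\operatorname{dist}(g,M_{\alpha_0})\ge s/K.$$
For resampled residuals, also $\max_i|g_i-\mu_i|=o(s)$.

C4. The minimum of $\Delta_\alpha/s^2$ over the incorrect models tends to $\infty$.

**Theorem 2.** Assume C1–C4 and Setting I or II. If $m\to\infty$ and $m/n\to0$, then $P(\tilde\alpha=\alpha_0)\to1$.

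Only C2 limits complexity, and it applies to $\alpha_0$ alone. Covering a finite-dimensional ball verifies it in the following two cases, where for resampled residuals we also ask that $\max_i l_i\to0$:

1. $M_{\alpha_0}$ is any closed subset of a linear space of bounded dimension. Take $l_i^2$ to be the $i$th leverage of that space. The mean $\mu$ may be a boundary point or a singular point, as happens under inequality or rank constraints.
2. $M_{\alpha_0}=\{f(\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is closed, $d$ is fixed, $\mu=f(\theta_0)$, and
$$|f_i(\theta)-f_i(\vartheta)|\le L_i\|\theta-\vartheta\|,\qquad\sum L_i^2=O(n),\qquad\|f(\theta)-\mu\|^2\ge\delta n\|\theta-\theta_0\|^2$$
for a constant $\delta>0$. Take $l_i=L_i/\sqrt{\delta n}$. This case includes the usual smooth, identifiable, nonsingular models with a compact parameter set, and it also allows kinks.

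Condition C3 asks for a single point in each correct competitor. In case 2, suppose that $f$ is differentiable at $\theta_0$, in the sense that
$$\|f(\theta)-\mu-J(\theta-\theta_0)\|=o(\sqrt n\,\|\theta-\theta_0\|)\quad\text{as }\theta\to\theta_0,\text{ uniformly in }n. \tag{6}$$
Suppose that the competitor contains $\mu+az$ for $0\le a\le a_0$, with $a_0>0$ fixed. Let $\|z\|^2=O(n)$ and $\max|z_i|=o(\sqrt n)$, and let the distance from $z$ to the column space of $J$ be at least a constant times $\sqrt n$. Then $g=\mu+m^{-1/2}z$ satisfies C3, because the points of $M_{\alpha_0}-\mu$ of norm $O(s)$ lie within $o(s)$ of that column space. The vector $z$ may come from an extra regressor, hidden unit, jump, or sinusoid. Whatever else the competitor contains is irrelevant.

Condition C4 is weaker than the corresponding condition of Shao, which forces $\liminf\Delta_\alpha/n>0$. The example in Proposition 1 satisfies C1–C4, so Theorem 2 is false with (1) in place of (2).

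### 3.3 The Unmodified Criterion

Criterion (1) remains consistent for many nonregular models. Call a correct model *conic* if $H=M_\alpha-\mu$ has one of the following properties:

a. $cH=H$ for all $c>0$.

b. $M_\alpha$ satisfies C2 in place of $M_{\alpha_0}$, and for all fixed $c,R>0$,
$$\sup\{\operatorname{dist}(ch,H):h\in H,\ \|h\|\le Rs\}=o(s).$$

Property a involves no complexity bound. It holds when a correct linear model is enlarged by terms $a_j\phi(x,b_j)$ with free amplitudes $a_j$, for any function $\phi$ and any range of the $b_j$. Property b holds in case 2 above under (6), if $\theta_0$ is interior to a fixed $\Theta$ and $m\to\infty$.

**Theorem 3.** Assume C1–C3 and Setting I, and let every correct model be conic. Suppose that $(\|y-\hat\mu_\alpha\|^2-\|\varepsilon\|^2)/s^2\to\infty$ in probability for every incorrect $\alpha$. If $m\to\infty$ and $m/n\to0$, then minimizing (1) is consistent.

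### 3.4 Discussion

The conditions on $m$ are already needed for linear models. Take normal errors, resampled residuals, and linear spaces $M_1\subset M_2$ that differ by one unit direction $v\perp M_1$. Both criteria prefer $M_2$ exactly when $(v'y)^2>s^2\hat\sigma^2$. If $m/n\not\to0$ and $\mu\in M_1$, then the probability of overfitting does not vanish. If $m$ is bounded and $(v'\mu)^2/n$ is a small positive constant, then the probability of underfitting does not vanish.

Our results do not contain every part of Shao's theorem. Condition C2 is global, whereas his linearized refit needs only local conditions and a consistent estimator. Theorems 2 and 3 also require $\alpha_0$ to be contained in the other correct models. We use exact least squares fits and exact bootstrap expectations, and do not analyze Monte Carlo or optimization error.

Finally, we do not treat bootstrapping pairs, and Shao's pairs criterion cannot handle unrestricted competitors. For the model $\mathbb R^n$, one least squares fit to a resample equals $y_i$ at the sampled points and copies the refit of $\alpha_0$ elsewhere. Its error on the original data never exceeds that of $\alpha_0$.

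## 4. CONCLUSIONS

With criterion (2), inflating the residuals by any diverging factor makes the bootstrap penalty dominate the overfitting of an arbitrary least squares model, up to a term bounded in probability. In Settings I and II, consistency then follows from C1, an entropy bound on the optimal model, and its separation from the competitors. The original criterion is consistent for conic models under the conditions of Theorem 3, but not in general.

## APPENDIX: PROOFS

Throughout, $\zeta$ is a vector of independent random signs and $\xi$ is standard normal in $\mathbb R^n$, both independent of the data. The symbol $\circ$ denotes the coordinatewise product, and $\sigma^2=\sup E\varepsilon_i^2$.

Write $X\preceq Y$ if $E\phi(X)\le E\phi(Y)$ for all convex $\phi$. For vectors with independent coordinates, it suffices to check this relation coordinate by coordinate. If $X$ is real with mean 0, then
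$$aX\preceq bX\ \ (0\le a\le b),\qquad \tfrac12E|X|\,\zeta_1\preceq X,\qquad X\preceq a\zeta_1\ \text{ if }|X|\le a. \tag{A.1}$$
The first and last relations follow directly from convexity. For the second, write $X$ as a quantile transform of a uniform variable and condition on whether that variable exceeds $1/2$. The conditional mean is $\pm E|X-\operatorname{med}X|$, and $E|X|\le2E|X-\operatorname{med}X|$. We also use the standard symmetrization inequality $e\preceq2\zeta\circ e$, valid when $e$ has independent mean-zero coordinates and is independent of $\zeta$.

Let $A=\max|\tilde\mu_i-\mu_i|$ and $\varepsilon^\circ_i=\varepsilon_i-\bar\varepsilon$. Then
$$r=\varepsilon^\circ+b,\qquad\sum b_i=0,\qquad|b_i|\le2A. \tag{A.2}$$
For each fixed $a$, it follows that the variables $e_i^{*2}1\{A\le a\}$ are uniformly integrable under the joint law of the data and the bootstrap. Thus, for nonrandom $v$ with $\|v\|=O(1)$ and $\Lambda^2=\sum v_i^2e_i^{*2}$,
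$$E_*\Lambda^2=O_p(\|v\|^2),\qquad\lim_{R\to\infty}\limsup_nP\{E_*[\Lambda^2\min(1,\Lambda^2/R^2)]>\delta\}=0\quad(\delta>0). \tag{A.3}$$
The same holds with $\hat\sigma\xi$ in place of $e^*$.

### Proof of Theorem 1

**Lemma 1.** Assume C1 and the error and bootstrap assumptions of Setting I. Let $H\ni0$ be any nonrandom set, let $\lambda>0$ be fixed, and let $t_n\to\infty$. Then
$$G_H(\lambda\varepsilon)\le o_p(1)E_*G_H(t_ne^*)+O_p(1).$$

*Proof.* Write $G=G_H$. By (3), it suffices to find $B_n=O_p(1)$ such that
$$G(\lambda\varepsilon)\le O_p(1)\{E_*G(B_ne^*)+1\}. \tag{A.4}$$

*Wild residuals.* We adapt the usual symmetrization by an independent copy. Let $W(z)=E_\zeta G(4\lambda\zeta\circ z)$, a convex function that is even in each coordinate. Let $\varepsilon^\dagger$ be an independent copy of $\varepsilon$, and let $F$ be the distribution function of $W(\varepsilon)$. Fix $\delta\in(0,1)$ and $k\ge4\lambda^2\sigma^2/\delta$. We have $P\{F(W(\varepsilon))<\delta\}\le\delta$.

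Fix a value of $\varepsilon$ with $F(W(\varepsilon))\ge\delta$ and $G(\lambda\varepsilon)>kW(\varepsilon)+k$. Choose $h\in H$ with $2\lambda\varepsilon'h-\|h\|^2>kW(\varepsilon)+k$. By Chebyshev's inequality, with probability at least $\delta/2$ the copy satisfies both
$$W(\varepsilon^\dagger)\le W(\varepsilon)\quad\text{and}\quad2\lambda|h'\varepsilon^\dagger|\le2\lambda\sigma\sqrt{2/\delta}\,\|h\|\le\tfrac12\|h\|^2+k.$$
In that event, $z=\varepsilon-\varepsilon^\dagger$ satisfies
$$\tfrac12G(2\lambda z)\ge2\lambda z'h-\tfrac12\|h\|^2>kW(\varepsilon)\ge kW(z/2),$$
where the last step uses convexity and evenness.

The coordinates of $z$ are independent and symmetric, so $W(z/2)$ is the conditional mean of $G(2\lambda z)$ given $|z_1|,\ldots,|z_n|$. By Markov's inequality, $P\{G(2\lambda z)>2kW(z/2)\}\le1/(2k)$. Therefore
$$P\{G(\lambda\varepsilon)>kW(\varepsilon)+k\}\le\delta+1/(\delta k),$$
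which gives $G(\lambda\varepsilon)\le O_p(1)\{W(\varepsilon)+1\}$.

Because $\rho_i\ge(|r_i|+\hat\kappa)/2$, (A.2) and C1 give $Q=\max_i|\varepsilon_i|/\rho_i=O_p(1)$. Given the data, (A.1) yields $\zeta\circ\varepsilon\preceq3Qe^*$. This proves (A.4) with $B_n=12\lambda Q$.

*Resampled residuals.* Convexity and $G(e)\le\|e\|^2$ give
$$G(\lambda\varepsilon)\le\tfrac12G(2\lambda\varepsilon^\circ)+2\lambda^2n\bar\varepsilon^2,$$
and the last term is $O_p(1)$. Let $\pi$ be a uniform random permutation, and write $\varepsilon^\circ_\pi=(\varepsilon^\circ_{\pi(i)})_{i\le n}$. By exchangeability and Markov's inequality given the order statistics,
$$G(2\lambda\varepsilon^\circ)\le O_p(1)E_\pi G(2\lambda\varepsilon^\circ_\pi).$$

We next compare sampling with and without replacement, in the spirit of Hoeffding (1963). Let $I_1,\ldots,I_n$ be iid uniform on $\{1,\ldots,n\}$. For each value $j$ that occurs, choose uniformly one position $i$ with $I_i=j$ and set $\pi(i)=j$. Match the remaining positions and values uniformly at random.

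The joint law of $(I,\pi)$ is invariant under relabeling of positions and of values. Hence $\pi$ is uniform. Given $\pi$, the index $I_i$ equals $\pi(i)$ with probability $q=1-(1-1/n)^n$, the expected fraction of values that occur, and its other values are equally likely. Since $\sum\varepsilon^\circ_i=0$, averaging over the indices gives, for $n\ge2$,
$$E(\varepsilon_I^\circ\mid\pi)=\frac{nq-1}{n-1}\,\varepsilon^\circ_\pi,\qquad\frac{nq-1}{n-1}=1-(1-1/n)^{n-1}\ge\tfrac12.$$
We may take $e^*=r_I$. Jensen's inequality, (3), and (A.2) now give
$$E_\pi G(2\lambda\varepsilon_\pi^\circ)\le E_*G(4\lambda\varepsilon_I^\circ)\le\tfrac12E_*G(8\lambda e^*)+\tfrac12E_*G(-8\lambda b_I).$$
By (A.1), $-b_I\preceq2A\zeta\preceq(4A/\hat\kappa)e^*$ given the data. This proves (A.4). ∎

For $f\in M_\alpha$, put $D_\alpha(f)=\|f-\mu\|^2+\Pi_\alpha(f)$.

**Lemma 2.** Under the assumptions of Theorem 1, for every $\eta>0$ there is a nonnegative $Z=O_p(1)$ such that
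$$2\varepsilon'(f-\mu)\le\eta D_\alpha(f)+Z\qquad\text{for all }\alpha\in\mathcal A\text{ and }f\in M_\alpha.$$

*Proof in Setting I.* It suffices to treat one model. Let $f_0$ be a point of $M_\alpha$ nearest to $\mu$, and let $H=M_\alpha-f_0$. Every $f\in M_\alpha$ satisfies $\|f-f_0\|\le2\|f-\mu\|$. Using $E_*e^*=0$ and $\|g-f\|^2\le2\|g-f_0\|^2+2\|f-f_0\|^2$, we get
$$\Pi_\alpha(f)\ge2E_*G_H(se^*/2)-8\|f-\mu\|^2.$$
Thus $E_*G_H(se^*/2)\le4D_\alpha(f)$. By Lemma 1,
$$2\varepsilon'(f-f_0)\le\lambda^{-1}\{\|f-f_0\|^2+G_H(\lambda\varepsilon)\}\le\lambda^{-1}\{4+o_p(1)\}D_\alpha(f)+O_p(1),$$
with remainder terms free of $f$. If $u$ is a unit vector along $f_0-\mu$, then
$$2\varepsilon'(f_0-\mu)\le\lambda^{-1}\|f_0-\mu\|^2+\lambda(u'\varepsilon)^2\le\lambda^{-1}D_\alpha(f)+O_p(1).$$
Add the two bounds and take $\lambda=6/\eta$.

*Proof in Setting II.* It suffices to treat one chain. By C1, we may work on the event $\min_i\rho_i\ge\kappa$ for a fixed $\kappa>0$. On this event $\kappa\xi\preceq e^*$ given the data, so $D_\alpha(f)$ is at least the nonrandom quantity
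$$D^\circ_\alpha(f)=\|f-\mu\|^2+EG_{M_\alpha-f}(s\kappa\xi).$$

For $t>0$, take the largest model in the chain that has a point $f$ with $D_\alpha^\circ(f)\le t$. Values of $t$ with no such model can be ignored. For this model let $V_t=\{h\in M_\alpha-\mu:\|h\|^2\le t\}$. Each $h\in V_t$ satisfies $\|\mu+h-f\|^2\le4t$, so
$$t\ge2s\kappa\,E\sup_{h\in V_t}\xi'h-4t. \tag{A.5}$$

The tail assumption makes $|\varepsilon_i|$ stochastically smaller than a constant times $1+|\xi_i|$. Symmetrization and (A.1) then give $\varepsilon_i\preceq C\zeta_i(1+|\xi_i|)$. The right side is the average of $2C\zeta_i$ and $2C\zeta_i|\xi_i|$, and each of these is dominated in convex order by a multiple of $\xi_i$. Hence $\varepsilon\preceq C_1\xi$ for a constant $C_1$.

Gaussian concentration states that an $L$-Lipschitz function $\phi$ satisfies $Ee^{\theta\phi(\xi)}\le\exp\{\theta E\phi(\xi)+\theta^2L^2/2\}$ (Boucheron, Lugosi, and Massart 2013, thm. 5.5). Combining this with the convex order and (A.5), we have for $\theta>0$
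$$E\exp\Big(\theta\sup_{V_t}\varepsilon'h\Big)\le\exp\Big(\frac{5\theta C_1t}{2s\kappa}+\frac{\theta^2C_1^2t}{2}\Big).$$
Once $s\ge20C_1/(\kappa\eta)$, it follows that
$$P\Big\{2\sup_{V_t}\varepsilon'h>\eta t/2\Big\}\le\exp\{-\eta^2t/(128C_1^2)\}.$$

Apply this at $t_j=2^jt_0$, $j\ge0$. The sum of the bounds tends to 0 as $t_0\to\infty$. Given $\alpha$ and $f$, take the least $j$ with $t_j\ge D_\alpha^\circ(f)$. Then $f-\mu\in V_{t_j}$ and $t_j\le\max\{t_0,2D_\alpha^\circ(f)\}$. Outside the exceptional events, therefore, $2\varepsilon'(f-\mu)\le\eta D^\circ_\alpha(f)+\eta t_0/2$. ∎

We now prove the theorem. Write $\hat h=\hat\mu_\alpha-\mu$ and $D=D_\alpha(\hat\mu_\alpha)$. By Lemma 2,
$$\tilde\Gamma(\alpha)-\|\varepsilon\|^2=D-2\varepsilon'\hat h\ge(1-\eta)D-Z. \tag{A.6}$$
Since $D\ge\Delta_\alpha$, this gives (5).

Let $\alpha$ be correct. The least squares property gives $\|\hat h\|^2\le2\varepsilon'\hat h\le\eta D+Z$. In particular, $\tilde\Gamma(\alpha)-\|\varepsilon\|^2\le D$. With $c'=c/(c-1)$, every $h$ satisfies
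$$\|h\|^2/c-c'\|\hat h\|^2\le\|h-\hat h\|^2\le c\|h\|^2+c'\|\hat h\|^2.$$
Because $E_*e^*=0$, it follows that for every $a>0$,
$$c\,\psi_\alpha(a/c)-c'\|\hat h\|^2\le E_*G_{M_\alpha-\hat\mu_\alpha}(ae^*)\le\psi_\alpha(ca)/c+c'\|\hat h\|^2. \tag{A.7}$$
Taking $a=s$ gives
$$c\,\psi_\alpha(s/c)\le(1+c'\eta)D+c'Z,\qquad\{1-(1+c')\eta\}D\le\psi_\alpha(cs)/c+(1+c')Z.$$
Choose $\eta$ so small that $c(1-\eta)\ge1+c'\eta$ and $c\{1-(1+c')\eta\}\ge1$. Together with (A.6), these bounds give (4). ∎

### Proof of Theorem 2

Let $U$ be any positive multiple of $M_{\alpha_0}-\mu$. It satisfies C2 with the same $l_i$ and $C_0$. Put $U(R)=\{u\in U:\|u\|\le R\}$ and $\varphi_e(u)=2e'u-\|u\|^2$. Given $R$ and $t$, choose one point from each cell of $U(R)$, and let $\bar u$ be the point chosen from the cell of $u$. Suprema over empty sets are 0.

**Lemma 3.** Let $e$ have independent mean-zero coordinates with finite variances, and let $\Lambda^2=\sum l_i^2e_i^2$. For a constant $C$ depending only on $C_0$,
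$$EG_U(e)\le CE\Lambda^2,\qquad E\sup_{u\in U,\,\|u\|>R}\varphi_e(u)_+\le CE[\Lambda^2\min(1,\Lambda^2/R^2)], \tag{A.8}$$
$$E\sup_{u\in U,\,\|u\|>R}\frac{|e'u|}{\|u\|^2}\le\frac{CE\Lambda}{R},\qquad E\sup_{u\in U(R)}|e'(u-\bar u)|\le CR\sqrt t\,E\Lambda. \tag{A.9}$$

*Proof.* We use Dudley's inequality (see van der Vaart and Wellner 1996, sec. 2.2). If $0\in V\subset\mathbb R^n$ and $V$ has Euclidean covering numbers $N(x)$, then the $L^4$ norm of $\sup_V|\zeta'v|$ is at most an absolute constant times $\int_0^{\operatorname{diam}V}\sqrt{\log\{1+N(x)\}}\,dx$.

Given $e$, the set $e\circ U(R)$ has radius at most $R\Lambda$. For $x\le1$, it is covered by $\exp(C_0/x)$ balls of radius $xR\Lambda$. Hence $X_R(e)=\sup_{U(R)}|e'u|$ satisfies
$$\{E_\zeta X_R(\zeta\circ e)^4\}^{1/4}\le CR\Lambda.$$
The set $\{e\circ(u-\bar u):u\in U(R)\}$ has radius at most $tR\Lambda$. For $x\le t$, it is covered by $\exp(2C_0/x)$ balls of radius $xR\Lambda$. Symmetrization and Dudley's inequality give the second bound in (A.9).

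On the shell $a/2<\|u\|\le a$, we have $|e'u|/\|u\|^2\le4X_a(e)/a^2$. Symmetrizing and summing over $a=2^jR$, $j\ge1$, gives the first bound in (A.9).

On the same shell, $\varphi_e(u)_+\le\{2X_a(e)-a^2/4\}_+$, which is convex in $e$. Symmetrize, and use $(x-x_0)_+\le\min(x,x^4/x_0^3)$ for $x\ge0$ and $x_0>0$. The expectation is then at most $CE[\Lambda^2\min(a/\Lambda,\Lambda^2/a^2)]$. Summing over $a=2^j$, $j\in\mathbb Z$, gives the first bound in (A.8). Summing over $a=2^jR$, $j\ge1$, gives the second. ∎

Let $U_0$ consist of 0 and the chosen points. Since $\|u-\bar u\|\le tR\sqrt{C_0}$,
$$0\le G_U(e)-G_{U_0}(e)\le\sup_{u\in U,\,\|u\|>R}\varphi_e(u)_++2\sup_{U(R)}|e'(u-\bar u)|+2tR^2\sqrt{C_0}.$$
By Lemma 3 and (A.3), for each $\delta>0$ we can choose first $R$ and then $t$, both free of $n$, so that
$$\limsup_nP\{E_*[G_U(e^*)-G_{U_0}(e^*)]>\delta\}\le\delta. \tag{A.10}$$
The choice can be made to work for $\hat\sigma\xi$ as well.

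The next lemma shows that one separated point raises the penalty by an amount of order $s^2$.

**Lemma 4.** Assume C1 and C2. Let $U=(M_{\alpha_0}-\mu)/s$ and $w=(g-\mu)/s$, with $g$ as in C3. Put $\gamma(e)=\{\varphi_e(w)-G_U(e)\}_+$. Then $E_*\gamma(e^*)$ is bounded away from 0 in probability.

*Proof.* First let $e$ have independent $N(0,\nu_i^2)$ coordinates, where
$$\min_i\nu_i\ge1/B,\qquad\sum\nu_i^2(l_i^2+w_i^2)\le B. \tag{A.11}$$
We bound $E\gamma(e)$ below by a positive constant depending only on $B$, $K$, and $C_0$.

Let $\eta=[4\{3K^2+(1+K^2)^2\}]^{-1}$. By (A.9), there are $R$ and $t$, depending only on these constants, such that $e$ lies with probability at least $1/2$ in
$$\mathcal K_1=\Big\{z:\sup_{u\in U,\,\|u\|>R}\frac{|z'u|}{\|u\|^2}\le\eta,\ \ \sup_{U(R)}|z'(u-\bar u)|\le\eta\Big\}.$$
Let $\mathcal K$ be the intersection of $\mathcal K_1$ with the slabs $\{z:|z'v|\le\eta\}$, $v\in U_0\cup\{w\}$. The number of slabs is bounded, and each $e'v$ has variance at most $B\max(1,R^2)$.

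The Gaussian correlation inequality (Royen 2014) states that any two closed symmetric convex sets are nonnegatively correlated under a centered Gaussian law. Hence $P(e\in\mathcal K)\ge p_0>0$, with $p_0$ depending only on $B$, $K$, and $C_0$. A change of variables and the symmetry of $\mathcal K$ give
$$P(e\in w+\mathcal K)=\exp\Big(-\sum\frac{w_i^2}{2\nu_i^2}\Big)E\Big[1_{\mathcal K}(e)\cosh\Big(\sum\frac{w_ie_i}{\nu_i^2}\Big)\Big]\ge p_0\exp(-K^2B^2/2).$$

For $u\in U$ we have $\|u-w\|\ge1/K$, and therefore $\|u\|\le(1+K^2)\|u-w\|$. So every $z\in\mathcal K$ satisfies
$$|z'(u-w)|\le\eta(3+\|u\|^2)\le\tfrac14\|u-w\|^2.$$
If $e=w+z$ with $z\in\mathcal K$, then for all $u\in U$,
$$\varphi_e(w)-\varphi_e(u)=\|u-w\|^2-2z'(u-w)\ge1/(2K^2).$$
Thus $E\gamma(e)\ge p_0\exp(-K^2B^2/2)/(2K^2)$.

By C1 and (A.3), condition (A.11) holds with probability arbitrarily close to 1 for large $B$ and $n$, both for $\nu_i=\rho_i$ and for $\nu_i=\hat\sigma$. This proves the lemma for wild residuals. It also shows that $E_*\gamma(\hat\sigma\xi)$ is bounded away from 0 in probability.

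For resampled residuals, it remains to show that $E_*\gamma(e^*)-E_*\gamma(\hat\sigma\xi)=o_p(1)$. By (A.10), it suffices to do so with $U_0$ in place of $U$, for fixed $R$ and $t$. Then $\gamma$ is a uniformly Lipschitz function of a bounded number of linear forms $v'e$, with $\|v\|=O(1)$ and $\max_i|v_i|\to0$. These forms have the same conditional covariance matrix under $e^*$ as under $\hat\sigma\xi$, and that matrix is $O_p(1)$. The uniform integrability noted after (A.2) gives the conditional Lindeberg condition in probability. The central limit theorem, applied along subsequences, now gives the claim. Expectations converge because the conditional second moments are bounded in probability. ∎

To prove the theorem, fix a correct $\alpha\ne\alpha_0$ and its point $g$. Let $\psi_+$ be the function $\psi$ for the set $M_{\alpha_0}\cup\{g\}$. Then $\psi_\alpha\ge\psi_+\ge\psi_{\alpha_0}$. Since $G_H(ae)=a^2G_{H/a}(e)$,
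$$\psi_+(s)-\psi_{\alpha_0}(s)=s^2E_*\gamma(e^*). \tag{A.12}$$
By (A.8) and (A.3),
$$\psi_+(2s)\le\psi_{\alpha_0}(2s)+4s^2E_*|w'e^*|=O_p(s^2).$$

Both $\psi_+$ and $\psi_{\alpha_0}$ are nonnegative, nondecreasing, and convex. Their slopes on $[0,3s/2]$ are therefore at most $2\psi_+(2s)/s$. For $1<c\le3/2$, it follows that
$$\psi_\alpha(s/c)-\psi_{\alpha_0}(cs)\ge s^2E_*\gamma(e^*)-4(c-1)\psi_+(2s).$$
Given $\delta>0$, Lemma 4 allows us to choose $c>1$ and $\delta_1>0$ so that the right side exceeds $\delta_1s^2$ with probability at least $1-\delta$ for large $n$.

This can be arranged simultaneously for all correct competitors. In Setting I their number is bounded. In Setting II it suffices to treat the smallest correct competitor in each chain, because $\psi_\alpha$ increases with $M_\alpha$. Since $s\to\infty$, (4) shows that all of them have a larger criterion than $\alpha_0$ with probability at least $1-\delta-o(1)$.

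The incorrect models are excluded by (4), (5), C4, and $\psi_{\alpha_0}(cs)=O_p(s^2)$. As $\delta$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 3

We first show that every conic model satisfies
$$\psi_\alpha(cs)=c^2\psi_\alpha(s)+o_p(s^2)\qquad\text{for each fixed }c>0. \tag{A.13}$$
Under property a this is exact. Under property b, fix $c_1,c_2>0$ and let $U_j=(M_\alpha-\mu)/(c_js)$. Approximate $U_1$ by a finite set $U_0$ as in (A.10). Each point of $U_0$ is within $o(1)$ of a nonrandom point of $U_2$, so (A.3) gives $E_*G_{U_0}(e^*)\le E_*G_{U_2}(e^*)+o_p(1)$. Hence $E_*G_{U_1}(e^*)\le E_*G_{U_2}(e^*)+o_p(1)$. Exchanging $c_1$ and $c_2$ proves (A.13).

Fix a correct $\alpha$, and write $G=G_{M_\alpha-\mu}$ and $\Psi=\psi_\alpha(s)+s^2$. By Lemma 1, $G(\lambda\varepsilon)=o_p(\Psi)$ for each $\lambda>0$. In particular,
$$\|\hat h\|^2\le4\varepsilon'\hat h-\|\hat h\|^2\le G(2\varepsilon)=o_p(\Psi).$$
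Let $T(a)=E_*G_{M_\alpha-\hat\mu_\alpha}(ase^*)$. Using (A.13) and letting $c\downarrow1$ in (A.7), we obtain $T(a)=a^2\psi_\alpha(s)+o_p(\Psi)$ for each $a>0$.

Let $V=E_*\|\mu^*_\alpha-\hat\mu_\alpha\|^2$. Evaluating the supremum in $T(a)$ at $\mu^*_\alpha-\hat\mu_\alpha$ gives $T(a)\ge a\{T(1)+V\}-V$. Thus
$$(a-1)V\le a(a-1)\psi_\alpha(s)+o_p(\Psi).$$
Letting $a$ approach 1 from both sides shows that $V=\psi_\alpha(s)+o_p(\Psi)$. By the Cauchy–Schwarz inequality, $h^*=\mu_\alpha^*-\mu$ also satisfies $E_*\|h^*\|^2=\psi_\alpha(s)+o_p(\Psi)$.

Now $\hat\Gamma(\alpha)-\|\varepsilon\|^2=E_*(\|h^*\|^2-2\varepsilon'h^*)$, and for every $\lambda>0$,
$$\pm2\varepsilon'h^*\le\lambda^{-1}\{\|h^*\|^2+G(\pm\lambda\varepsilon)\}.$$
The upper sign, with $\lambda$ arbitrarily large, gives
$$\hat\Gamma(\alpha)-\|\varepsilon\|^2\ge\{1-o_p(1)\}\psi_\alpha(s)-o_p(s^2).$$
For $\alpha_0$, (A.8) gives $G(-\lambda\varepsilon)=O_p(1)$ and $\Psi=O_p(s^2)$. The lower sign then gives
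$$\hat\Gamma(\alpha_0)-\|\varepsilon\|^2\le\psi_{\alpha_0}(s)+o_p(s^2).$$
By (A.12) and Lemma 4, $\alpha_0$ is preferred to every correct competitor with probability tending to 1. For an incorrect model, the same follows from $\hat\Gamma(\alpha)\ge\|y-\hat\mu_\alpha\|^2$ and the assumption of the theorem. ∎

### Proof of Proposition 1

For the linear model,
$$\hat\Gamma(1)-\|\varepsilon\|^2=s^2\hat\sigma^2-(u_1'\varepsilon)^2=s^2\{1+o_p(1)\}.$$

Let $q=s^{3/2}/\sqrt n$, so that $q=o(s)$, and let $P_2$ be the projection on $\operatorname{span}(u_1,u_2)$. Then $\|\hat\mu_2\|\le\max(q,\|P_2\varepsilon\|)=o_p(s)$. Because $\hat\sigma^2\to1$ in probability and $E_*e_1^{*4}=O_p(1)$, we have
$$E_*\|P_2y_2^*\|^4=O_p(s^4),\qquad P_*\{\|y_2^*\|<s\sqrt n/2\}=o_p(1).$$

When $\|y_2^*\|\ge s\sqrt n/2$ and $n$ is large, fitting the ball reduces $\|y_2^*\|^2$ by $2q\|y_2^*\|-q^2\ge s^{5/2}/2$. Fitting the plane reduces it by $\|P_2y_2^*\|^2$. Hence the event $\mathcal E=\{\|\mu_2^*\|>q\}$ has $P_*(\mathcal E)=o_p(1)$. By the Cauchy–Schwarz inequality and $q\|\varepsilon\|=O_p(s^{3/2})$,
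$$\hat\Gamma(2)-\|\varepsilon\|^2\le q^2+2q\|\varepsilon\|+E_*\big[(\|P_2y_2^*\|^2+2\|P_2\varepsilon\|\,\|P_2y_2^*\|)1_{\mathcal E}\big]=o_p(s^2).$$
Comparison with $\hat\Gamma(1)$ completes the proof. ∎

## REFERENCES

Arlot, S. (2009), "Model Selection by Resampling Penalization," *Electronic Journal of Statistics*, 3, 557–624.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Gassiat, E., and van Handel, R. (2013), "Consistent Order Estimation and Minimal Penalties," *IEEE Transactions on Information Theory*, 59, 1115–1128.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Huang, M., Muller, S., and Tarr, G. (2026), "Robust Best Subset Selection via Fast Approximate MM-Estimation," arXiv:2606.27638.

Koltchinskii, V. (2006), "Local Rademacher Complexities and Oracle Inequalities in Risk Minimization," *The Annals of Statistics*, 34, 2593–2656.

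Liang, T., Rakhlin, A., and Sridharan, K. (2015), "Learning With Square Loss: Localization Through Offset Rademacher Complexity," in *Proceedings of the 28th Conference on Learning Theory*, pp. 1260–1285.

Mendes, E. F. (2026), "Consistent Order Selection Under Non-Identifiability and Dependence," arXiv:2609.23220.

Müller, S., and Welsh, A. H. (2005), "Outlier Robust Model Selection in Linear Regression," *Journal of the American Statistical Association*, 100, 1297–1310.

Royen, T. (2014), "A Simple Proof of the Gaussian Correlation Conjecture Extended to Some Multivariate Gamma Distributions," *Far East Journal of Theoretical Statistics*, 48, 139–145.

Rynkiewicz, J. (2012), "General Bound of Overfitting for MLP Regression Models," arXiv:1201.0633.

Shao, J. (1996), "Bootstrap Model Selection," *Journal of the American Statistical Association*, 91, 655–665.

Shibata, R. (1997), "Bootstrap Estimate of Kullback–Leibler Information for Model Selection," *Statistica Sinica*, 7, 375–394.

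van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Wainwright, M. J. (2025), "Wild Refitting for Black Box Prediction," arXiv:2506.21460.

Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020), "Universal Inference," *Proceedings of the National Academy of Sciences*, 117, 16880–16890.

Wu, C. F. J. (1986), "Jackknife, Bootstrap and Other Resampling Methods in Regression Analysis," *The Annals of Statistics*, 14, 1261–1295.

Yang, Y. (2007), "Consistency of Cross Validation for Comparing Regression Procedures," *The Annals of Statistics*, 35, 2450–2473.
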